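# A Cube-Root Barrier for Unpaired Cross-Domain Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty and Bartlett (2025) bound the CycleGAN risk when two otherwise arbitrary distributions on cubes are linked by Hölder generators. We study how far their bounds can be improved by any estimator that returns a pair of maps. Let $N$ be the smaller sample size, $d,\tilde d$ the dimensions, and $\beta,\tilde\beta$ the Hölder exponents of the discriminators. When the true generators are only assumed measurable, we show that the minimax risk is $N^{-\min\{1/3,\,\beta/d,\,\tilde\beta/\tilde d\}}$, up to logarithms. The exponent $1/3$ replaces the usual $1/2$ because a map cannot split an atom. Smoothness lifts this barrier only slightly: for $d=\tilde d\to\infty$ and generators in sufficiently large Hölder balls of fixed order, the best exponent over all $\beta,\tilde\beta$ is $1/3+\Theta(1/d)$. For a single $\tilde\alpha$-Hölder generator, the exact exponent is $(d+2\tilde\alpha)/(3d)$, provided that $d>4\tilde\alpha$, $\tilde d\ge2$, the discriminators are smooth enough, and the source sample is the smaller one. Our estimators are information-theoretic constructions.

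## 1 Introduction

Unpaired translation methods such as CycleGAN (Zhu et al., 2017) and DiscoGAN (Kim et al., 2017) learn two maps from independent samples of two distributions. Each map should push one distribution onto the other, and the maps should invert each other. Unlike an ordinary GAN generator, a translator receives no fresh noise. Its input is a data point whose law is itself unknown.

Chakraborty and Bartlett (2025) analyze this problem without assuming that either distribution has a density. For equal dimensions $d$, generators of smoothness $\alpha\ge1$ and discriminators of smoothness $\beta\ge1$, their Theorem 5 bounds the risk, up to logarithms, by
$$N^{-\alpha/(2\alpha+d)}+N^{-\beta/d}.\tag{1}$$
For Wasserstein-1 losses, dimensions $d,\tilde d\ge3$ and sufficiently smooth generators, it gives $N^{-1/\max\{d,\tilde d\}}$. They prove no lower bound.

The second term of (1) is familiar from distribution estimation. It is less clear whether the first term is needed, or why the smaller sample should be paired with the larger dimension. One might hope that smooth discriminators permit the rate $N^{-1/2}$, as they do for estimating either marginal. Our contributions are as follows.

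- **Measurable generators.** We determine the minimax rate, up to logarithms, for all dimensions, sample sizes and discriminator exponents (Theorem 1). The first term of (1) can be replaced by $N^{-1/3}$ with no smoothness assumption, and in that model by nothing smaller.

- **One Hölder generator.** We obtain the exact exponent $1/3+2\tilde\alpha/(3d)$ when $d>4\tilde\alpha$, $\tilde d\ge2$, the discriminators are smooth enough, and the source sample is the smaller one (Theorem 2).

- **Two Hölder generators.** In the model of Chakraborty and Bartlett, with a large enough Hölder radius, we prove upper and lower bounds whose exponents tend to $1/3$ as both dimensions grow (Theorem 3). The upper bound needs smooth discriminators. The two match in a range of cases with unequal dimensions and a Lipschitz inverse (Corollary 4).

## 2 Background

### 2.1 Related Works

Chakrabarty and Das (2022) and Sun et al. (2024) give upper bounds for cycle-consistent models whose marginals have densities. Liang (2021) gives minimax rates for estimating a distribution under adversarial losses, and Hütter and Rigollet (2021) do so for optimal transport maps. Balakrishnan (2026) proves lower bounds for estimating any valid transport map from a known source, by reduction from estimating the target. That reduction gives nothing for our hard instances, in which the target is known exactly.

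Furuya et al. (2026) show that atoms obstruct approximation by push-forwards. Here an exact map always exists, and the obstruction is statistical. Derandomizing a learned rule is studied by Larsen et al. (2024) and Noarov and Roth (2026). Rounding with one random seed per cell, with special care at atoms, appears in the latter work, and Proposition 8 uses this device. Lemma 5 formalizes the observation of Chu et al. (2017) that a CycleGAN can hide its input in its output. We also use polynomial majorants in the manner of Chebyshev and Markov, and ridge leverage scores (Alaoui and Mahoney, 2015). To our knowledge, the cube-root barrier and its smooth refinement are new.

### 2.2 Notations

We write $\rho f=\int f\,d\rho$, $F_\sharp\rho$ for a push-forward, $|\cdot|$ for the Euclidean norm and $y^j$ for a coordinate of $y$. The norm of $\mathcal H^\beta$ controls the derivatives of order at most $\lceil\beta\rceil-1$ and the $(\beta+1-\lceil\beta\rceil)$-Hölder seminorm of the highest ones. For a signed measure $\zeta$ on a cube, let
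$$\|\zeta\|_\beta=\sup\{|\zeta f|:\|f\|_{\mathcal H^\beta}\le1\}.$$
The symbol $\lesssim$ hides constants depending only on dimensions, exponents and radii. The symbol $\precsim$ also hides powers of $\log N$. Throughout, $N$ exceeds such a constant.

### 2.3 An Overview of the Problem

Let $\mu$ and $\nu$ be distributions on $\mathcal X=[0,1]^d$ and $\tilde{\mathcal X}=[0,1]^{\tilde d}$. For $F:\mathcal X\to\tilde{\mathcal X}$ and $G:\tilde{\mathcal X}\to\mathcal X$, the CycleGAN risk is
$$V(\mu,\nu,G,F)=\|\mu-G_\sharp\nu\|_\beta+\|\nu-F_\sharp\mu\|_{\tilde\beta}+\lambda\int c(x,GFx)\,d\mu+\lambda\int\tilde c(y,FGy)\,d\nu .$$
Here $\lambda\ge0$, and $c,\tilde c$ are nonnegative Borel costs that vanish on the diagonal.

An *estimator* uses the samples and independent auxiliary randomness to return Borel maps $\hat F,\hat G$ between the cubes. Training may be random, but the trained maps are deterministic. The minimax risk over a class $\mathcal P$ is
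$$\mathfrak M(\mathcal P)=\inf_{\hat G,\hat F}\ \sup_{(\mu,\nu)\in\mathcal P}\mathbb E\,V(\mu,\nu,\hat G,\hat F).$$

## 3 A Proof of Concept

The following example is made rigorous in Appendix A. Let $\mu$ have $K$ atoms, half of mass $(1+\tau)/K$ and half of mass $(1-\tau)/K$. Let $\nu$ have the same masses, with the heavy atoms near $1$ and the light atoms near $0$. A translator must select source atoms of total mass $(1+\tau)/2$ to send near $1$.

If $\tau=1/(2K)$, selecting any number other than $K/2$ misses this mass by at least $\tau$. Selecting exactly $K/2$ also misses it by order $\tau$, unless nearly all heavy atoms are identified. Identifying them takes order $K/\tau^2\asymp K^3$ observations. An error of order $n^{-1/3}$ is therefore unavoidable with $n$ observations, and a quadratic discriminator detects it.

## 4 Theoretical Analyses

### 4.1 Assumptions and Main Results

**A1.** *We observe independent i.i.d. samples of sizes $n$ from $\mu$ and $m$ from $\nu$. Put $N=n\wedge m$.*

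**A2.** *There are Borel maps $F^\star,G^\star$ with $(X,F^\star(X))\overset d=(G^\star(Y),Y)$, where $X\sim\mu$ and $Y\sim\nu$.*

**A3.** *These maps satisfy $\|G^\star\|_{\mathcal H^\alpha}\le R$ and $\|F^\star\|_{\mathcal H^{\tilde\alpha}}\le R$.*

We always assume A1. Let $\mathcal P_0$ be the class of pairs satisfying A2, and $\mathcal P_{\alpha,\tilde\alpha}$ the class satisfying A2 and A3. The latter is the model of Chakraborty and Bartlett (2025).

**Theorem 1 (Measurable generators).** *For all $d,\tilde d\ge1$ and $\beta,\tilde\beta>0$,*
$$N^{-r}\lesssim\mathfrak M(\mathcal P_0)\precsim N^{-r},\qquad r=\min\Big\{\frac13,\frac\beta d,\frac{\tilde\beta}{\tilde d}\Big\}.$$

For $p>4$, put $\omega_p=2(p+2)/(p-4)$.

**Theorem 2 (One Hölder generator).** *Let $p=d/\tilde\alpha>4$, $\tilde d\ge2$, $\tilde\beta\ge\omega_p\tilde d$, $R>0$ and $n\le m$. Then*
$$N^{-\frac{d+2\tilde\alpha}{3d}}\lesssim\inf_{\hat F}\ \sup\ \mathbb E\|\nu-\hat F_\sharp\mu\|_{\tilde\beta}\precsim N^{-\frac{d+2\tilde\alpha}{3d}},$$
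*where the supremum is over all $\mu$ and all $\nu=F^\star_\sharp\mu$ with $\|F^\star\|_{\mathcal H^{\tilde\alpha}}\le R$. The lower bound holds for every $\tilde\beta>0$.*

**Theorem 3 (Two Hölder generators).** *Let $d,\tilde d\ge2$.*

*(a) Put $k=d\wedge\frac{\tilde d}{\alpha\wedge1}$ and $\tilde k=\tilde d\wedge\frac{d}{\tilde\alpha\wedge1}$. If $p>4$, $p\ge\max\{k/\tilde\alpha,\tilde k/\alpha\}$, $\beta\ge\omega_pd$ and $\tilde\beta\ge\omega_p\tilde d$, then*
$$\mathfrak M(\mathcal P_{\alpha,\tilde\alpha})\precsim N^{-\frac{p+2}{3p}}.$$

*(b) Put $q=d\wedge(\tilde d-2)$ and $\bar\alpha=\max\{\alpha,\tilde\alpha,1\}$. If $q\ge2$ and $R\ge R_0(d,\tilde d,\alpha,\tilde\alpha)$, then for all $\beta,\tilde\beta$ and $m$,*
$$\mathfrak M(\mathcal P_{\alpha,\tilde\alpha})\gtrsim n^{-\frac{q+\bar\alpha-1+2\bar\alpha\tilde\alpha}{3q+2\bar\alpha-2}}.$$

The two exponents agree in the following case.

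**Corollary 4.** *Let $\tilde\alpha\le\alpha=1$, $\tilde d\ge d+2\ge4$, $p=d/\tilde\alpha>4$, $R\ge R_0$ and $n\le m$. If $\beta\ge\omega_pd$ and $\tilde\beta\ge\omega_p\tilde d$, then $\mathfrak M(\mathcal P_{\alpha,\tilde\alpha})$ is of order $N^{-(d+2\tilde\alpha)/(3d)}$, up to logarithms.*

### 4.2 Inference from the Main Results

**The Wasserstein rate.** Take $\beta=\tilde\beta=1$ and $d\vee\tilde d\ge3$. Up to logarithms, the rate $N^{-1/(d\vee\tilde d)}$ of Chakraborty and Bartlett is then the minimax rate of the model without smoothness. In that model, the smaller sample must pay for the larger dimension even if the other marginal is known. We do not claim that this rate is minimax over a fixed Hölder ball.

**The generator term.** In the setting of (1), let $d>4\alpha$, $R\ge R_0$ and $\beta\ge\omega_{d/\alpha}d$. Theorem 3 places the optimal exponent between
$$\frac13+\frac{2\alpha}{3d}\qquad\text{and}\qquad\frac13+\frac{6\alpha^2+\alpha-1}{3(3d+2\alpha-8)}.$$
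For fixed $\alpha$, both tend to $1/3$ as $d$ grows, whereas the exponent in (1) tends to zero. The parametric rate is impossible for every $\beta$ once $d>4\alpha^2+2$.

**The role of atoms.** If the marginals are atomless, the estimator of Theorem 1 attains the same upper bound with $1/2$ in place of $1/3$ (Appendix B.1).

The lower bound of Theorem 1 nevertheless persists for marginals with densities if the fitted maps have Lipschitz constants bounded by any prescribed function of $(n,m)$. To see this, spread each atom of the hard instances uniformly over a tiny cube. Assumption A2 still holds, and samples can be simulated from the atomic instance. The change in each translation loss tends to zero with the side of the cubes, uniformly over such maps.

### 4.3 Cycle Consistency

For unrestricted estimators, the cycle loss can be removed at no statistical cost.

**Lemma 5.** *Given Borel maps $F,G$ and $\epsilon>0$, one can construct random Borel maps $F',G'$, without knowing $\mu$ or $\nu$, such that almost surely:*

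- *$|F'-F|\le\epsilon$ and $G'F'=\mathrm{id}$, $\mu$-a.e.;*
- *$|G'-G|\le\epsilon$ and $F'G'=\mathrm{id}$, $\nu$-a.e.*

*Proof.* Partition both cubes into finitely many nondegenerate boxes of diameter at most $\epsilon$. By the Borel isomorphism theorem, there are bimeasurable bijections $\iota_E:[0,1]\times\tilde{\mathcal X}\to E$ for the boxes $E\subset\mathcal X$, and $\iota_{\tilde E}:[0,1]\times\mathcal X\to\tilde E$ for the boxes $\tilde E\subset\tilde{\mathcal X}$.

Draw $\theta$ uniformly from $[0,1]$. Let $C_\theta=\bigcup_E\iota_E(\{\theta\}\times\tilde{\mathcal X})$, and define $\tilde C_\theta$ symmetrically. These sets are disjoint for distinct $\theta$, so $\mu(C_\theta)=\nu(\tilde C_\theta)=0$ almost surely.

For $x\notin C_\theta$, set $F'(x)=\iota_{\tilde E}(\theta,x)$, where $\tilde E$ contains $F(x)$. For $x=\iota_E(\theta,y)$, set $F'(x)=y$. Define $G'$ symmetrically. The claims hold outside $C_\theta$ and $\tilde C_\theta$. ∎

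## 5 Proof Overview of the Main Results

### 5.1 Lower Bounds

Take $K=2LQ$ points of $\mathcal X$, divided into sets $U_b^+,U_b^-$ of size $Q$ for $b=1,\dots,L$. For $\sigma\in\{\pm1\}^L$ and $0<\tau\le1/4$, let $\mu_\sigma$ give mass $(1\pm\tau\sigma_b)/K$ to each point of $U_b^\pm$. Call an atom *heavy* if its mass is $(1+\tau)/K$, and *light* otherwise.

Draw $\sigma$ uniformly and observe $n$ points from $\mu_\sigma$. In every construction, $\nu$ will not depend on $\sigma$, so the target sample is only auxiliary randomness. It suffices to bound the risk averaged over $\sigma$.

**Lemma 6 (Indivisibility).** *Suppose that $n\tau^2\le L/8$.*

*(a) Every estimator $u\in[-1,1]^L$ satisfies $\mathbb E\langle\sigma,u\rangle\le L/2$.*

*(b) If $\tau=1/(2K)$, every data-dependent set $S$ of atoms satisfies $\mathbb E|\mu_\sigma(S)-\frac{1+\tau}2|\ge\tau/4$.*

For $\tau=1/(2K)$, the hypothesis reads $n\le2L^3Q^2$. A smooth generator can separate heavy and light atoms only by a small distance $s$. Placing their destinations near a corner of the cube makes the error visible at order $s^2$.

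**Lemma 7.** *Let $\tau=1/(2K)$, $n\le2L^3Q^2$ and $0<s\le1$. Suppose that under $\nu$ the last two coordinates equal $(s,0)$ with probability $(1+\tau)/2$, and $(0,s)$ otherwise. Then every estimator satisfies $\mathbb E\|\nu-\hat F_\sharp\mu_\sigma\|_{\tilde\beta}\gtrsim s^2/K$.*

### 5.2 Upper Bounds

**Proposition 8.** *There is an estimator such that, whenever $\nu=F^\star_\sharp\mu$ for a Borel map $F^\star$,*
$$\mathbb E\|\nu-\hat F_\sharp\mu\|_{\tilde\beta}\precsim N^{-\min\{1/3,\tilde\beta/\tilde d\}}.$$

The estimator first fits a map to the sample. It then reassigns each point with probability comparable to the relative uncertainty of its mass.

**Proposition 9.** *Let $\tilde d\ge2$, $p>4$ and $\tilde\beta\ge\omega_p\tilde d$. Let $\mathcal F$ be a known class of continuous maps $\mathcal X\to\tilde{\mathcal X}$. There is an estimator satisfying*
$$\mathbb E\|\nu-\hat F_\sharp\mu\|_{\tilde\beta}\precsim N^{-\frac{p+2}{3p}}$$
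*whenever $\nu=F^\star_\sharp\mu$ with $F^\star\in\mathcal F$, and the $r$-entropy of $\mathcal F$ in the uniform norm on $\operatorname{supp}\mu$ is $\lesssim r^{-p}\log(e/r)$ for $0<r\le1$.*

The main step shows that every overfitted map has an accurate map nearby. Small displacements of all the atoms repair the first-order error. In the norm that measures what remains, a move of length $r$ typically has size $r^2$, which halves the entropy exponent. Occasional larger moves of whole atoms repair the finest scales.

### 5.3 Proof of the Upper Bounds in Theorems 1–3

Lemma 5 makes the cycle loss zero and changes the translation losses by an arbitrarily small amount. We may therefore treat the two directions separately. Proposition 8 then gives the upper bound of Theorem 1.

Suppose that $\operatorname{supp}\mu$ is covered by $O(h^{-k})$ cubes of side $h$ for every $h\le1$. Take $h=r^{1/\tilde\alpha}$ and round the Taylor coefficients on each cube. This bounds the $r$-entropy of an $\mathcal H^{\tilde\alpha}$ ball on the support by $O(r^{-k/\tilde\alpha}\log(e/r))$. The choice $k=d$ is always valid, so Proposition 9 gives the upper bound of Theorem 2.

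Under A3, $\operatorname{supp}\mu\subset G^\star(\tilde{\mathcal X})$, so $k=\tilde d/(\alpha\wedge1)$ is also valid. Applying the symmetric argument to $\nu$ proves Theorem 3(a). ∎

## 6 Conclusions

Learning a map between two distributions can be polynomially harder than estimating either distribution in the same metric. With smooth discriminators and no regularity of the generators, the minimax exponent is $1/3$. In high dimension, any fixed amount of generator smoothness adds only a term of order $1/d$.

Our estimators are not the ReLU empirical risk minimizer, and we make no claim about their computational cost. The sharp exponent in Theorem 2 uses the requirement that generators take values in the cube. The exact exponent in Theorem 3 remains undetermined in general, including for equal dimensions and for two generators smoother than Lipschitz.

## A Proofs of the Lower Bounds

Facts C1–C4 are stated in Appendix C.

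### A.1 Proof of Lemma 6

(a) The $\chi^2$-divergence of $\mu_\sigma$ from the uniform law on the atoms is $\tau^2$. Let $P_0$ be the law under which the sample is uniform and independent of $\sigma$. The joint law of $\sigma$ and the sample has KL divergence at most $n\tau^2\le L/8$ from $P_0$. Under $P_0$, we have $\log\mathbb E e^{\langle\sigma,u\rangle/2}\le L/8$. Fact C4 gives $\frac12\mathbb E\langle\sigma,u\rangle\le L/4$.

(b) Put $u_b=(|S\cap U_b^+|-|S\cap U_b^-|)/Q$. Then
$$\mu_\sigma(S)-\frac{1+\tau}2=\Big(\frac{|S|}K-\frac12\Big)-\frac\tau2\Big(1-\frac{\langle\sigma,u\rangle}L\Big).$$
The first term is an integer multiple of $2\tau$, and the subtracted term lies in $[0,\tau]$. The absolute value is therefore at least the subtracted term, whose mean is at least $\tau/4$ by (a). ∎

### A.2 Proof of Lemma 7

Consider
$$P(u,v)=1+(1-u)^2+2v^2+4v(8u-1)=2(1-v)^2+u^2+2u(16v-1).$$
Suppose that $u\ge v\ge0$. The first form gives $P\ge1$: this is clear if $u\ge1/8$, and otherwise $(1-u)^2>1/2>4v$. Suppose that $v>u\ge0$. The second form gives $P\ge0$: this is clear if $v\ge1/16$, and otherwise $2(1-v)^2>2u$. Hence, on the nonnegative quadrant,
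$$1-P(v,u)\le\mathbf 1\{u\ge v\}\le P(u,v),$$
with equality throughout at $(1,0)$ and $(0,1)$.

The polynomials $s^2P(u/s,v/s)$ and $s^2P(v/s,u/s)$ have bounded coefficients, and hence bounded Hölder norms on the cube. Apply them to the last two coordinates. For the set $S$ of atoms with $\hat F^{\tilde d-1}(x)\ge\hat F^{\tilde d}(x)$, we obtain
$$s^2\,\big|\mu_\sigma(S)-\tfrac{1+\tau}2\big|\lesssim\|\nu-\hat F_\sharp\mu_\sigma\|_{\tilde\beta}.$$
Lemma 6(b) finishes the proof. ∎

### A.3 Lower Bound in Theorem 1

By symmetry, assume that $n=N$. Take $Q=1$, and let $\nu$ have $L$ atoms of each mass $(1\pm\tau)/K$ at fixed locations. A bijection of atoms that preserves masses shows that $(\mu_\sigma,\nu)\in\mathcal P_0$.

*The cube-root term.* Let $L=\lceil n^{1/3}\rceil$ and $\tau=1/(2K)$. Give the heavy atoms of $\nu$ first coordinates in $[1-\tau^2,1]$, and the light atoms first coordinates in $[0,\tau^2]$. For $P(u)=3u-2u^2$,
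$$1-P(1-u)\le\mathbf 1\{u\ge1/2\}\le P(u)\qquad(0\le u\le1),$$
with equality at both endpoints. Thus the set $S$ of atoms with $\hat F^1(x)\ge1/2$ satisfies
$$\big|\mu_\sigma(S)-\tfrac{1+\tau}2\big|\lesssim\|\nu-\hat F_\sharp\mu_\sigma\|_{\tilde\beta}+\tau^2.$$
Lemma 6(b) gives a risk of order at least $\tau\asymp n^{-1/3}$.

*The dimension terms.* If $\pi$ is supported on a $4h$-separated set $Z$, with $h\le1$, then every distribution $\rho$ satisfies
$$\sum_{z\in Z}|\rho(\mathbb B(z,h))-\pi\{z\}|\lesssim h^{-\beta}\|\rho-\pi\|_\beta,\tag{2}$$
where $\mathbb B$ denotes an open ball. Indeed, take smooth functions $\varphi^-\le\mathbf 1_{\mathbb B(0,1)}\le\varphi^+$, supported in $\mathbb B(0,2)$ and equal to $1$ at the origin. Test against the sum that uses $\varphi^+((\cdot-z)/h)$ where the difference in (2) is positive, and $-\varphi^-((\cdot-z)/h)$ elsewhere.

Now let $L=n$ and $\tau=1/4$. Place the source and target atoms on grids with spacings of order $n^{-1/d}$ and $n^{-1/\tilde d}$.

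First take $\pi=\mu_\sigma$ and $\rho=\hat G_\sharp\nu$, which is a function of the data. Write $U_b^\pm=\{x_b^\pm\}$, and let $u_b$ be
$$\frac K{2\tau}\big[\rho(\mathbb B(x_b^+,h))-\rho(\mathbb B(x_b^-,h))\big]$$
clipped to $[-1,1]$. The sum in (2) is at least $\frac{2\tau}K(L-\langle\sigma,u\rangle)$, whose mean is at least $1/8$ by Lemma 6(a). The risk is therefore $\gtrsim n^{-\beta/d}$.

Next take $\pi=\nu$ and $\rho=\hat F_\sharp\mu_\sigma$, with $\tilde\beta$ in place of $\beta$. The masses are $5/(4K)$ and $3/(4K)$. The ball around a heavy target atom therefore contributes at least $1/(4K)$ to (2), unless it receives exactly one source atom and that atom is heavy.

Let $S$ consist of the source atoms that land alone in the ball of a heavy target atom. Then $|S|\le L$. With $u_b=\mathbf 1_S(x_b^+)-\mathbf 1_S(x_b^-)$, the number of heavy atoms in $S$ is $(|S|+\langle\sigma,u\rangle)/2$, whose mean is at most $3L/4$. The sum in (2) thus has mean at least $1/32$, and the risk is $\gtrsim n^{-\tilde\beta/\tilde d}$. ∎

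### A.4 Lower Bound in Theorem 2

If the source atoms are $h$-separated, a sum of disjoint smooth bumps gives a function $\chi_\sigma:\mathcal X\to[0,1]$ that equals $1$ at heavy atoms and $0$ at light atoms, with $\|\chi_\sigma\|_{\mathcal H^{\tilde\alpha}}\lesssim h^{-\tilde\alpha}$.

Take $Q=1$, $L=\lceil n^{1/3}\rceil$, $\tau=1/(2K)$ and $h\asymp L^{-1/d}$. Let $s$ be a small constant multiple of $h^{\tilde\alpha}$. Then
$$F_\sigma=(0,\dots,0,\,s\chi_\sigma,\,s(1-\chi_\sigma))$$
has norm at most $R$, and $\nu=(F_\sigma)_\sharp\mu_\sigma$ does not depend on $\sigma$. Lemma 7 gives the bound $s^2/K\asymp n^{-(d+2\tilde\alpha)/(3d)}$. ∎

### A.5 Proof of Theorem 3(b)

The generator must now be invertible on the support, while the target must still conceal $\sigma$. We arrange this with small rotations.

Let $\ell^{-1}=\lceil n^{1/(3q+2\bar\alpha-2)}\rceil$, $L=\ell^{-q}$, $Q=\lceil\ell^{1-\bar\alpha}\rceil$ and $\tau=1/(2K)$. Then $n\le L^3Q^2$. Embed $[0,1]^q$ in $\mathcal X$ by appending zeros, and divide it into $L$ cubes of side $\ell$ with centers $o_b$. In cube $b$, place $2Q$ equally spaced atoms on the circle of radius $\ell/8$ about $o_b$, in the plane of the first two coordinates. Assign them alternately to $U_b^+$ and $U_b^-$.

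Fix a smooth radial function $\varphi$ that equals $1$ for $|x|\le1/8$ and $0$ for $|x|\ge1/4$. Let $T_\sigma$ be the identity on cubes with $\sigma_b=1$. On the other cubes, let it rotate the first two coordinates of $x-o_b$ through the angle $(\pi/Q)\varphi((x-o_b)/\ell)$.

This map preserves $|x-o_b|$, so its inverse uses the opposite angle. On a rotated cube,
$$T_\sigma^{\pm1}(x)-x=(\ell/Q)\,g_\pm((x-o_b)/\ell),$$
where $g_\pm$ vanishes outside the ball of radius $1/4$ and each of its derivatives is bounded uniformly in $Q$. Consequently, $\|T_\sigma^{\pm1}\|_{\mathcal H^{\bar\alpha}}\lesssim1+\ell^{1-\bar\alpha}/Q\lesssim1$. Moreover, $T_\sigma$ maps the heavy atoms onto $\bigcup_bU_b^+$ and the light atoms onto $\bigcup_bU_b^-$.

The atoms are separated by a distance of order $\ell/Q$. Take $\chi_\sigma$ as in A.4 and $s=(\ell/Q)^{\tilde\alpha}$. Writing $x'$ for the first $q$ coordinates of $x$, set
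$$F_\sigma(x)=\big(T_\sigma(x'),0,\dots,0,s\chi_\sigma(x),s(1-\chi_\sigma(x))\big),\qquad G_\sigma(y)=\big(T_\sigma^{-1}(y'),0,\dots,0\big).$$
These maps satisfy A3 with a constant radius $R_0$. Also $G_\sigma F_\sigma=\mathrm{id}$ on the atoms, so A2 holds with $\nu=(F_\sigma)_\sharp\mu_\sigma$. This target does not depend on $\sigma$. Lemma 7 gives the bound $s^2/K\asymp\ell^{\,2\bar\alpha\tilde\alpha+q+\bar\alpha-1}$, as required. ∎

## B Proofs of the Upper Bounds

Write $D=\tilde d$ and $\|\cdot\|=\|\cdot\|_{\tilde\beta}$. After changing $N$ by a constant factor, we have independent empirical measures $\hat\mu^0,\hat\mu,\hat\mu'$ and $\hat\nu$, each based on $N$ points. Minimizations are performed to accuracy $1/N$ over countable dense sets, which makes them measurable. We omit this slack. We also discard events of probability $O(1/N)$, since the loss is at most $2$.

Order $\mathcal X$ through a Borel injection into $\mathbb R$. By Fact C2, with $\eta=C\sqrt{\log N/N}$, we may assume for each source sample that
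$$\big|\sqrt{\hat\mu(I)}-\sqrt{\mu(I)}\big|\le\eta\quad\text{for all intervals }I,\text{ including singletons}.\tag{3}$$

Let $F_1$ minimize $\|F_\sharp\hat\mu-\hat\nu\|$. The minimum is over all values at the sample points in B.1, and over $\mathcal F$ in B.2. Since $F^\star_\sharp\hat\mu$ is an empirical measure of $\nu$, Fact C1 gives
$$\mathbb E\|F_{1\sharp}\hat\mu-\nu\|\le3\delta_N,\qquad\delta_N\precsim N^{-\min\{1/2,\tilde\beta/D\}}.$$
It remains to find $\hat F$ with $\hat F_\sharp\mu$ close to $F_{1\sharp}\hat\mu$.

### B.1 Proof of Proposition 8

*Step 1: a randomized translator.* Partition $\mathcal X$ into the atoms of $\hat\mu$ and the intervals that remain. For a piece $I$, put $w_I=\mu(I)$ and
$$t_I=\min\{1,\,2\eta/\sqrt{\hat\mu(I)}\},$$
with $t_I=1$ if $\hat\mu(I)=0$. Regard $t$ as a function on $\mathcal X$. Then
$$(1-t)\mu\le\hat\mu\quad\text{as measures},\qquad w_It_I^2\le9\eta^2.\tag{4}$$
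For the first claim, a piece with $t_I<1$ is a singleton, and (3) gives $(1-t_I)w_I\le(1-t_I)(1+t_I/2)^2\hat\mu(I)\le\hat\mu(I)$. The second follows from $t_I\sqrt{w_I}\le t_I\sqrt{\hat\mu(I)}+\eta$.

For a distribution $\rho$ on $\tilde{\mathcal X}$, define the Markov kernel
$$\kappa_\rho(x)=(1-t(x))\delta_{F_1(x)}+t(x)\rho,$$
and write $\kappa_\rho\mu$ for its output law. By (4), $F_{1\sharp}(\hat\mu-(1-t)\mu)$ is a nonnegative measure of mass $\mu t$. Hence some $\rho^\star$ satisfies $\kappa_{\rho^\star}\mu=F_{1\sharp}\hat\mu$.

Let $\hat\rho$ minimize $\|\kappa_\rho\hat\mu'-F_{1\sharp}\hat\mu\|$. For any fixed $\rho_0$,
$$\|\kappa_{\hat\rho}\mu-F_{1\sharp}\hat\mu\|\le2\sup_\rho\|\kappa_\rho(\hat\mu'-\mu)\|\le2\|\kappa_{\rho_0}(\hat\mu'-\mu)\|+4|(\hat\mu'-\mu)t|.$$
Given $\hat\mu$ and $\hat\nu$, the measure $\kappa_{\rho_0}\hat\mu'$ is a conditional expectation of an empirical measure of $\kappa_{\rho_0}\mu$. By Jensen's inequality, the right side has mean at most $2\delta_N+4N^{-1/2}$.

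*Step 2: rounding.* Draw $Y_I$ from the value of $\kappa_{\hat\rho}$ on $I$, independently over pieces, and set $\hat F=Y_I$ on $I$. Conditionally on the data, the rounding error is
$$\zeta=\sum_Iw_I(\delta_{Y_I}-\mathbb E\delta_{Y_I}).$$
For each dyadic cube of side $2^{-j}$, take the monomials of degree less than $\tilde\beta$, rescaled to that cube and multiplied by its indicator. Collect them into a vector $\Phi_j$. It has $O(2^{jD})$ entries, and $\|\Phi_j(y)\|_{\ell_1}\lesssim1$.

For $f$ in the unit Hölder ball, the difference of its piecewise Taylor approximations at levels $j$ and $j-1$ has coefficients $O(2^{-j\tilde\beta})$ in this basis. Telescoping gives
$$\|\zeta\|\lesssim2^{-J\tilde\beta}+\sum_{j=0}^J2^{-j\tilde\beta}\|\zeta\Phi_j\|_{\ell_1}.$$
The centered vector $\Phi_j(Y_I)-\mathbb E\Phi_j(Y_I)$ has expected $\ell_1$ norm and expected squared Euclidean norm $O(t_I)$. For any $\theta>0$, the pieces with $t_I\le\theta$ therefore contribute $O(\theta)$ to $\mathbb E\|\zeta\Phi_j\|_{\ell_1}$. By (4), the other pieces have total variance $\lesssim\sum_{t_I>\theta}w_I^2t_I\le9\eta^2/\theta$. Thus
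$$\mathbb E\|\zeta\Phi_j\|_{\ell_1}\lesssim\inf_{\theta>0}\Big(\theta+\sqrt{2^{jD}\eta^2/\theta}\Big)\lesssim(2^{jD}\eta^2)^{1/3}.$$
Taking $2^{JD}\asymp N$ gives $\mathbb E\|\zeta\|\precsim N^{-\min\{1/3,\tilde\beta/D\}}$. ∎

If $\mu$ is atomless, (3) gives $w_I\le\eta^2$ for every piece. Then $\mathbb E\|\zeta\Phi_j\|_{\ell_1}\lesssim(2^{jD}\eta^2)^{1/2}$, and $1/3$ improves to $1/2$.

### B.2 Proof of Proposition 9

Set
$$s=N^{-1/(3p)},\qquad\varepsilon=s^2N^{-1/3},\qquad M\asymp\varepsilon\sqrt N=N^{(p-4)/(6p)}.$$
Our goal is an error $\precsim\varepsilon$. The condition on $\tilde\beta$ gives $M^{-\tilde\beta/D}\lesssim\varepsilon$ and $\tilde\beta>2D>D/2+2$. In particular, $\delta_N\precsim\varepsilon$.

*Features.* Consider the real trigonometric polynomials of period $4$ and degree of order $M^{1/D}$ in each variable, and let $M$ be their exact dimension. Let $\phi=(\phi_1,\dots,\phi_M)$ be an orthonormal basis of this space in the periodic Sobolev space $H^{2D}$. By the embedding $H^{2D}\subset C^2$, the vector $\phi$ and its first two derivatives are bounded in Euclidean norm, uniformly in $M$.

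Each discriminator has a periodic extension with bounded $\mathcal H^{\tilde\beta}$ norm. Its de la Vallée Poussin mean has bounded $H^{2D}$ norm and, by Jackson's theorem, uniform error $O(M^{-\tilde\beta/D})$. Every signed measure $\zeta$ of total variation at most $2$ therefore satisfies
$$\|\zeta\|\lesssim|\zeta\phi|+\varepsilon.\tag{5}$$

*Small masses.* Let $H=\{x:\hat\mu^0\{x\}\ge N^{-1/2}\}$, and condition on $\hat\mu^0$. By (3), points of $H$ have $\mu$-mass at least $N^{-1/2}/4$, and other points have $\hat\mu$-mass at most $4N^{-1/2}$. Fact C2 also gives (3) for $\hat\mu$ on the sets $I\setminus H$.

By Carathéodory's theorem, some nonnegative measure $\sum_{j\le M+1}q_j\delta_{u_j}$ has the same mass and the same integral of $\phi$ as $F_{1\sharp}(\hat\mu|_{H^c})$. Cut $H^c$ into consecutive intervals whose $\hat\mu$-masses are $q_j+O(N^{-1/2})$, and let $\hat F=u_j$ on the $j$th interval. Their $\mu$-masses are $q_j+O(\eta)$. By (5),
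$$\|\hat F_\sharp(\mu|_{H^c})-F_{1\sharp}(\hat\mu|_{H^c})\|\lesssim M\eta+\varepsilon\precsim\varepsilon.$$

*Large masses.* List $H$ as $\{x_i\}$. Let $w_i,\hat w_i,\hat w_i'$ be the masses of $x_i$ under $\mu,\hat\mu,\hat\mu'$. Put
$$t_i=3\eta/\sqrt{w_i}\le\bar t:=6\eta N^{1/4}.$$
By (3), both $|\hat w_i-w_i|$ and $|\hat w_i'-w_i|$ are at most $t_iw_i$.

**Lemma 10 (Repair).** *With probability $1-O(1/N)$, the following holds for every $F\in\mathcal F$. If $y_i=F(x_i)$, there are points $z_i\in\tilde{\mathcal X}$ with*
$$\Big|\sum_iw_i\phi(z_i)-\sum_i\hat w_i\phi(y_i)\Big|+\bar t\sum_iw_i|z_i-y_i|\precsim\varepsilon.$$

We prove the lemma in B.3. Take $y_i=F_1(x_i)$, and set $\hat F(x_i)=\hat z_i$, where $\hat z$ minimizes the observable criterion
$$\mathcal J(z)=\Big\|\sum_i\hat w_i'\delta_{z_i}-\sum_i\hat w_i\delta_{y_i}\Big\|+\bar t\sum_i\hat w_i'|z_i-y_i|.$$
Let $\mathcal J_0$ be the same criterion with $w$ in place of $\hat w'$, and put $Z=\|\sum_i(\hat w_i'-w_i)\delta_{y_i}\|$. Since the discriminators are Lipschitz,
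$$\Big\|\sum_i(\hat w_i'-w_i)\delta_{z_i}\Big\|\le Z+C\bar t\sum_iw_i|z_i-y_i|.$$
As $\hat w_i'\asymp w_i$, it follows that $\mathcal J\lesssim\mathcal J_0+Z$ and $\mathcal J_0\lesssim\mathcal J+Z$. Lemma 10 and (5) now give $\mathcal J_0(\hat z)\precsim\varepsilon+Z$.

The points $y_i$ are independent of $\hat\mu'$. Sending $H^c$ to one fixed point and applying Fact C1 gives $\mathbb EZ\le\delta_N+N^{-1/2}$. Adding the errors on $H$ and $H^c$ proves the proposition. ∎

### B.3 Proof of Lemma 10

Put $\xi_i=\hat w_i-w_i$ and $\gamma=s\bar t$. Our choices give
$$\bar t\le s,\qquad\gamma M\le s^3,\qquad\bar t^{\,2}M\precsim\varepsilon,\qquad\varepsilon/\gamma\lesssim N^{-1/12}.\tag{6}$$

*Step 1: norms in which small moves have second order.* Let $h_j(y)=y^j(1-y^j)$ and
$$\Gamma(y)=\sum_{j=1}^Dh_j(y)\,\partial_j\phi(y)\partial_j\phi(y)^\top.$$
This matrix is positive semidefinite, and it is bounded and Lipschitz in operator norm, uniformly in $M$. For $B\succeq I$, write $|a|_B^2=a^\top Ba$, so that $|\cdot|_{B^{-1}}$ is the dual norm. Define
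$$\Lambda(y)=\operatorname{tr}(B^{-1}\Gamma(y))=\sum_jh_j(y)|\partial_j\phi(y)|_{B^{-1}}^2.$$
We claim that
$$|\phi(y)-\phi(y')|_{B^{-1}}\lesssim|y-y'|^2+\sqrt{|y-y'|\,(\Lambda(y)+\Lambda(y'))}.\tag{7}$$
This is trivial if $|y-y'|>1/2$. Otherwise put $\Delta_j=y^j-y'^j$. One of $y^j,y'^j$ lies at distance at least $|\Delta_j|/2$ from $\{0,1\}$. So some $y_{(j)}\in\{y,y'\}$ has $h_j(y_{(j)})\ge|\Delta_j|/4$. Taylor's theorem gives
$$\phi(y)-\phi(y')=\sum_j\Delta_j\partial_j\phi(y_{(j)})+O(|y-y'|^2).$$
The $j$th term has $B^{-1}$-norm at most $2\sqrt{|\Delta_j|\Lambda(y_{(j)})}$, which proves (7).

*Step 2: a uniform deviation bound.* For $v\in\tilde{\mathcal X}$, with $y$ ranging over $\tilde{\mathcal X}$, define
$$\underline\Lambda(v)=s^3\vee\min_{|y-v|\le s}\Lambda(y),\qquad S(v)=\{y:|y-v|\le s,\ \Lambda(y)\le\underline\Lambda(v)\},$$
$$\psi_a(v)=\min_{y\in S(v)}\langle a,\phi(y)\rangle.$$
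These objects depend on $B$. Each $S(v)$ is nonempty and compact.

Let $\mathcal B$ be a $1$-net, in operator norm, of $\{B:I\preceq B\preceq(1+C/\gamma)I\}$, where $C$ bounds the norm of $\Gamma$. We can take $\log|\mathcal B|\precsim M^2$. Let $\mathcal N$ be a minimal $s$-net of $\{(F(x_i))_i:F\in\mathcal F\}$ for the distance $\max_i|v_i-v_i'|$, and let
$$\mathcal N_B=\Big\{v\in\mathcal N:\sum_iw_i\underline\Lambda(v_i)\le2s^3\Big\}.$$
None of these sets depends on $\hat\mu$. We show that, with probability at least $1-1/N$,
$$\Big|\sum_i\xi_i\psi_a(v_i)\Big|\precsim\varepsilon\qquad\text{for all }B\in\mathcal B,\ |a|_B\le1,\ v\in\mathcal N_B.\tag{8}$$

The functions $\psi_a$ are uniformly bounded and Lipschitz in $a$. We may thus restrict $a$ to a $1/N$-net, whose logarithmic size is $\precsim M$. If $v,v'\in\mathcal N_B$ are within distance $r\ge s$, then (7) gives
$$\sum_iw_i\big(\psi_a(v_i)-\psi_a(v_i')\big)^2\lesssim r^4+rs^3\lesssim r^4.$$

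Chain through nets contained in $\mathcal N_B$ at the radii $r=s,2s,4s,\dots$, beginning with $\mathcal N_B$ and ending with one point. There are $O(\log N)$ levels, and the logarithm of the number of links at radius $r$ is $\precsim r^{-p}$. Each increment has the form $(\hat\mu-\mu)g$ for a bounded $g$ that vanishes off $H$. By Fact C3 and a union bound over $B$, $a$ and all links, the increments at radius $r$ are
$$\precsim r^2\sqrt{\frac{r^{-p}+M^2}N}+\frac{r^{-p}+M^2}N\lesssim\varepsilon.$$
Here we used $p>4$, $s^{2-p/2}N^{-1/2}=\varepsilon$ and $M/\sqrt N\asymp\varepsilon$. The root of the chain contributes $\precsim M/\sqrt N$. This proves (8).

*Step 3: moving whole atoms.* Fix a sample satisfying (8) and $|\xi_i|\le t_iw_i$, and fix $F\in\mathcal F$. Put $\bar\Gamma=\sum_iw_i\Gamma(y_i)$, and choose $B\in\mathcal B$ within distance $1$ of $I+\bar\Gamma/\gamma$. Then $\bar\Gamma\preceq\gamma B$, so
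$$\sum_iw_i\Lambda(y_i)\le\gamma M\le s^3.\tag{9}$$
Choose $v\in\mathcal N$ within distance $s$ of $(y_i)$. Since $\underline\Lambda(v_i)\le s^3\vee\Lambda(y_i)$, we have $v\in\mathcal N_B$.

Call $i$ *regular* if $\Lambda(y_i)\le s^3$. For regular $i$, we have $y_i\in S(v_i)$, and (7) gives
$$|\phi(y)-\phi(y_i)|_{B^{-1}}\lesssim s^2\qquad(y\in S(v_i)).\tag{10}$$
For other $i$, the left side is $\lesssim s^2+\sqrt{s\Lambda(y_i)}\lesssim\Lambda(y_i)/s$.

Let $\mathcal I$ be the set of regular indices with $w_i\le N^{-1/3}$. For $|a|_B\le1$, put $g_i=\langle a,\phi(y_i)\rangle-\psi_a(v_i)$, which is nonnegative on $\mathcal I$. Regular indices outside $\mathcal I$ have $t_i\le3\eta N^{1/6}$. Using (9) for the irregular indices, and then (6), we get
$$\sum_{i\notin\mathcal I}|\xi_ig_i|\lesssim\eta N^{1/6}s^2+\bar t\gamma M/s\precsim\varepsilon.\tag{11}$$

For distributions $\rho_i$ on $S(v_i)$, $i\in\mathcal I$, consider
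$$\bar e(\rho)=\sum_{i\in\mathcal I}w_it_i\big(\rho_i\phi-\phi(y_i)\big)-\sum_i\xi_i\phi(y_i).$$
These vectors form a compact convex set. For every $|a|_B\le1$,
$$\min_\rho\langle a,\bar e(\rho)\rangle=-\sum_{i\in\mathcal I}(w_it_i+\xi_i)g_i-\sum_{i\notin\mathcal I}\xi_ig_i-\sum_i\xi_i\psi_a(v_i).$$
The first term is nonpositive, and (11) and (8) bound the other two. By the minimax theorem, a single choice of $\rho$ has $|\bar e(\rho)|_{B^{-1}}\precsim\varepsilon$.

Independently for $i\in\mathcal I$, draw $y_i'$ from $\rho_i$ with probability $t_i$. In all other cases let $y_i'=y_i$. The vector
$$e=\sum_iw_i\phi(y_i')-\sum_i\hat w_i\phi(y_i)$$
has mean $\bar e(\rho)$. By (10),
$$\mathbb E|e-\bar e(\rho)|_{B^{-1}}^2\lesssim s^4\sum_{i\in\mathcal I}w_i^2t_i\lesssim s^4\eta N^{-1/6}\precsim\varepsilon^2.$$
Also $\mathbb E\sum_iw_i|y_i'-y_i|\le2s\bar t=2\gamma$. By Markov's inequality, some realization satisfies
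$$|e|_{B^{-1}}\precsim\varepsilon,\qquad\sum_iw_i|y_i'-y_i|\le6\gamma.\tag{12}$$

*Step 4: the first-order correction.* Put $\bar\Gamma'=\sum_iw_i\Gamma(y_i')$ and $B'=I+\bar\Gamma'/\gamma$. Since $\Gamma$ is Lipschitz, (12) gives $B\preceq B'+CI\preceq(1+C)B'$. Hence $\varepsilon':=|e|_{(B')^{-1}}\precsim\varepsilon$. The vector $a=(B')^{-1}e$ satisfies
$$|a|^2+a^\top\bar\Gamma'a/\gamma=(\varepsilon')^2.$$
Define $z_i$ coordinatewise by
$$z_i^j=(y_i')^j-\gamma^{-1}h_j(y_i')\,\langle a,\partial_j\phi(y_i')\rangle.$$
By (6), $\varepsilon'/\gamma\to0$. Since $u-\theta u(1-u)\in[0,1]$ for $u\in[0,1]$ and $|\theta|\le1$, each $z_i$ lies in the cube. Moreover,
$$\sum_iw_i|z_i-y_i'|^2\le a^\top\bar\Gamma'a/\gamma^2\le(\varepsilon')^2/\gamma\le\varepsilon'.$$
Taylor's theorem now gives
$$\sum_iw_i\phi(z_i)-\sum_i\hat w_i\phi(y_i)=e-\bar\Gamma'a/\gamma+O(\varepsilon')=a+O(\varepsilon'),$$
which has norm $\precsim\varepsilon$. Finally, (12), the Cauchy–Schwarz inequality and $\bar t^{\,2}\le\gamma$ give
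$$\bar t\sum_iw_i|z_i-y_i|\le6\bar t\gamma+\bar t\varepsilon'/\sqrt\gamma\precsim\varepsilon.\qquad∎$$

## C Supporting Results from the Literature

Let $\hat\rho$ be the empirical measure of $N$ independent draws from $\rho$.

**Fact C1** (Chakraborty and Bartlett, 2025, Lemma 20). Uniformly over distributions $\rho$ on $[0,1]^D$, we have $\mathbb E\|\hat\rho-\rho\|_\beta\lesssim N^{-\min\{1/2,\beta/D\}}\log N$.

**Fact C2** (Relative VC inequality; Boucheron et al., 2005, Section 5). For a class of sets of bounded VC dimension, with probability at least $1-1/N$, every set $I$ in the class satisfies
$$|\hat\rho(I)-\rho(I)|\le C\sqrt{(\hat\rho(I)\vee\rho(I))\log N/N}.$$

**Fact C3** (Bernstein's inequality; Boucheron et al., 2013). For bounded $g$ and $u>0$, with probability at least $1-2e^{-u}$,
$$|(\hat\rho-\rho)g|\le\sqrt{2u\,\rho(g^2)/N}+2\|g\|_\infty u/N.$$

**Fact C4** (Entropy duality; Boucheron et al., 2013). For probability measures $P,P_0$ and bounded $Z$, we have $\mathbb E_PZ\le\mathrm{KL}(P\,\|\,P_0)+\log\mathbb E_{P_0}e^Z$.
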